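# A SHORT PROOF OF THE STABILITY THEOREM FOR QUASIDEFINITE CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill, Saunders, and Shinnerl bounded the error made when a symmetric quasidefinite system is solved by $LDL^T$ factorization with an arbitrary ordering. Their proof passes to an unsymmetric matrix and quotes a theorem of Golub and Van Loan. A direct proof is given here. One block multiplication and one comparison of diagonals show that the columns of $L|D|^{1/2}$ all lie on an ellipsoid that is known before elimination begins. The error bound then follows, with explicit constants. As in the original analysis, the computed factors are assumed to be comparable in size to the exact ones, and the bound on the error relative to the true solution requires the unit round-off to be small enough.

**Key words.** symmetric quasidefinite systems, Cholesky factorization, backward stability, condition number

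**AMS subject classifications.** 65F05, 65G50, 15A23

## 1. Introduction.

A matrix is *symmetric quasidefinite* (sqd) if, up to a symmetric permutation, it can be written as

$$K=\begin{pmatrix}H&A^T\\ A&-G\end{pmatrix} \tag{1.1}$$

with $H\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{m\times m}$ symmetric positive definite. Whatever permutation $P$ is chosen, there is a Cholesky factorization

$$PKP^T=LDL^T \tag{1.2}$$

with $L$ unit lower triangular and $D$ diagonal [Van95]. A sparse solver for $Kd=r$ may therefore select $P$ from the sparsity pattern alone.

The danger is that the factors may be large. For $\epsilon>0$, the factorization

$$\begin{pmatrix}\epsilon&1\\1&-\epsilon\end{pmatrix}
=\epsilon\begin{pmatrix}1\\ 1/\epsilon\end{pmatrix}\begin{pmatrix}1&1/\epsilon\end{pmatrix}
-\Big(\epsilon+\frac1\epsilon\Big)\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix} \tag{1.3}$$

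splits a perfectly conditioned matrix into two terms that grow without bound as $\epsilon\to0$. Gill, Saunders, and Shinnerl [GSS96] measure this effect by

$$\omega(K)\equiv\frac{\max\{\|A^TG^{-1}A\|_2,\ \|AH^{-1}A^T\|_2\}}{\|K\|_2},
\qquad \phi(K)\equiv(1+\omega(K))\,\kappa_2(K). \tag{1.4}$$

Their main result [GSS96, Theorem 5.1] assumes that $|L||D||L^T|$ grows in norm by at most a factor $\gamma$ when the exact factors are replaced by the computed ones. It bounds the relative error in $d$, for every $P$, by a constant multiple of $(n+m)^2\mathbf u\gamma\phi(K)$. Here $\mathbf u$ is the unit round-off, which is tacitly taken to be small.

The substance of that theorem is a bound on $|L||D||L^T|$, which [GSS96] imports from the analysis of unsymmetric positive-definite systems by Golub and Van Loan [GV79]. We obtain it instead from an exact relation between each pivot and its own column of $L$. The relation is visible in (1.3), where the two terms have the same norm, $\epsilon+1/\epsilon$.

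The argument occupies §§2–3 and is compared with earlier work in §3.1. To make the proof complete, §4 supplies the usual rounding error analysis. The theorem is stated and proved in §5. No result of [GSS96] or [GV79] is used.

**1.1. Notation.** The order of $K$ is $N=n+m$, and either block may be empty. We adopt the following conventions.

- $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\kappa_2(K)=\|K\|\|K^{-1}\|$.
- Absolute values of matrices, and inequalities between them, are entrywise.
- $l_k$ is column $k$ of $L$, and hats mark computed quantities.
- Arithmetic obeys the standard model: each operation returns its exact result times $1+\delta$, where $|\delta|\le\mathbf u$.
- In speaking of a computed solution, we presuppose that no computed pivot is zero.

## 2. Connection with a symmetric positive-definite matrix.

For $K$ as in (1.1), define

$$J\equiv\begin{pmatrix}I_n&\\&-I_m\end{pmatrix},\qquad
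W\equiv\begin{pmatrix}X&\\&Y\end{pmatrix}\equiv\begin{pmatrix}H+A^TG^{-1}A&\\&G+AH^{-1}A^T\end{pmatrix}.$$

The matrix $W$ is positive definite. Since $\|H\|$ and $\|G\|$ are at most $\|K\|$,

$$\|W\|\le(1+\omega(K))\,\|K\|. \tag{2.1}$$

LEMMA 2.1. *The matrix $K$ is nonsingular, and for every vector $v$,*

$$v^TJK^{-1}v=v^TW^{-1}v. \tag{2.2}$$

*Proof.* Multiplying out gives

$$\begin{pmatrix}I&A^TG^{-1}\\ AH^{-1}&-I\end{pmatrix}K=W.$$

Hence $K^{-1}$ exists and has diagonal blocks $X^{-1}$ and $-Y^{-1}$. Partition $v$ as $(x,y)$, so that $Jv=(x,-y)$. Because $K^{-1}$ is symmetric, the two cross terms in $(Jv)^TK^{-1}v$ cancel, leaving $x^TX^{-1}x+y^TY^{-1}y$. ∎

A principal submatrix of an sqd matrix is sqd, and so is nonsingular by the lemma. Exact elimination on $PKP^T$ therefore meets no zero pivot, and (1.2) exists with $D$ nonsingular.

## 3. The size of the factors.

Fix $P$, and replace $K$, $J$, $W$, $d$, $r$ by $PKP^T$, $PJP^T$, $PWP^T$, $Pd$, $Pr$. Norms are unchanged, (2.2) still holds, and $J$ is still diagonal with entries $\pm1$. We need nothing else, so we drop $P$ and write $K=LDL^T$.

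THEOREM 3.1. *If $K$ is sqd, then in every ordering its exact factors satisfy*

$$|D_{kk}|\;l_k^TW^{-1}l_k=1,\qquad k=1,\dots,N, \tag{3.1}$$

*and consequently*

$$\big\|\,|L||D||L^T|\,\big\|_F\le N\|W\|. \tag{3.2}$$

*Proof.* From $K=LDL^T$ we have

$$L^TJK^{-1}L=L^TJL^{-T}D^{-1}.$$

By (2.2), the $k$th diagonal entry on the left is the positive number $l_k^TW^{-1}l_k$. The four factors on the right are upper triangular, so their diagonals multiply, and the same entry equals $J_{kk}/D_{kk}=\pm1/D_{kk}$. This proves (3.1).

Since $l_k^TW^{-1}l_k\ge\|l_k\|^2/\|W\|$, it follows that $|D_{kk}|\,\|l_k\|^2\le\|W\|$. Thus each of the $N$ terms of $|L||D||L^T|=\sum_k|D_{kk}|\,|l_k||l_k|^T$ has Frobenius norm at most $\|W\|$. ∎

Equation (3.1) places every column of $L|D|^{1/2}$ on the ellipsoid $v^TW^{-1}v=1$. The ordering affects this ellipsoid only by relabeling its coordinates. In example (1.3) it is a circle, because $W=(\epsilon+1/\epsilon)I$, and the ratio of the two sides of (3.2) tends to $1$ as $\epsilon\to0$.

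**3.1. Comparison with earlier work.** Inequality (3.2) is the quasidefinite case of the bound of Golub and Van Loan; see also [Hig02, §10.4]. The route to it through [GSS96] and [GV79] has the following steps.

1. Pass to the unsymmetric matrix $C=KJ$, and match its factorization $C=L\tilde DM^T$ with that of $K$, both exactly and in finite precision.
2. Split $C$ into symmetric and skew-symmetric parts $T$ and $S$, and factor $T=R^TR$.
3. Show that $RL^{-T}\tilde D^{-1/2}$ has columns of unit length.
4. Write $M\tilde D^{1/2}$ as $C^TR^{-1}$ times that matrix, and estimate the product using $C^TT^{-1}C=T+S^TT^{-1}S$.
5. Treat $L\tilde D^{1/2}$ likewise, combine the two estimates, and evaluate $S^TT^{-1}S$ in terms of $A$, $G$, and $H$.

(The details of [GV79] are paraphrased from memory; our proof does not depend on them.)

We owe to step 3 the idea of expressing a pivot as the value of a quadratic form. There the form is that of $C$, and it is evaluated at a column of $L^{-T}$. The result concerns an inverse factor, and steps 2, 4, and 5 serve to convert it into a bound on the factors themselves. We use the form of $JK^{-1}=C^{-1}$, which is evaluated at a column of $L$. No conversion is then needed, nor any factorization besides (1.2).

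Lemma 2.1 is also known in substance. The block form of $K^{-1}$ appears in [Van95]. Moreover $W=T+S^TT^{-1}S$, so (2.2) is a case of the classical formula for the symmetric part of an inverse. That formula is central to the work of Mathias [Mat92], who extended [GV79] to the computed factors under a further condition involving $\|T^{-1}\|$. Our contribution is the short passage from (2.2) to (3.2).

## 4. Rounding errors.

The next lemma is Wilkinson's analysis of elimination, in the form presented in [Hig02, Chapters 8–9]. It makes no use of quasidefiniteness. Its counterpart in [GSS96] is quoted without proof.

LEMMA 4.1. *Let $K$ be symmetric, let $N\mathbf u\le1/8$, and let $\hat d$ be the solution of $Kd=r$ computed by $LDL^T$ factorization and substitution. Then*

$$(K+\Delta K)\hat d=r,\qquad|\Delta K|\le4N\mathbf u\,|\hat L||\hat D||\hat L^T|. \tag{4.1}$$

*Proof.* A product of at most $N$ factors $(1+\delta)^{\pm1}$ lies between $1-N\mathbf u$ and its reciprocal, and hence within $\eta\equiv N\mathbf u/(1-N\mathbf u)$ of $1$.

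Suppose that $t=(c-a_1-\dots-a_{p-1})/b$ is evaluated with the sum in any order, where $p\le N$ and forming each $a_j$ costs at most two roundings. Divide the resulting equation for $b\hat t$ by the rounding factors attached to $c$. The factor from the last addition is common to all terms of the sum and cancels from them. Thus each $a_j$ is left with at most $(p-2)+2$ factors, and $b\hat t$ with at most $(p-1)+1$. Hence

$$c=\sum_{j<p}a_j(1+\epsilon_j)+b\hat t\,(1+\epsilon_p),\qquad|\epsilon_j|\le\eta. \tag{4.2}$$

The algorithm consists of the recurrences

$$D_{kk}=K_{kk}-\sum_{j<k}L_{kj}D_{jj}L_{kj},\qquad
L_{ik}=\Big(K_{ik}-\sum_{j<k}L_{ij}D_{jj}L_{kj}\Big)\Big/D_{kk}\quad(i>k),$$

$$y_k=r_k-\sum_{j<k}L_{kj}y_j,\qquad d_k=y_k/D_{kk}-\sum_{j>k}L_{jk}d_j,$$

and (4.2) applies to each. In the last one, each product costs one rounding and there is no final division, so every term has a factor to spare for the rounding of $y_k/D_{kk}$. We obtain

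$$\hat L\hat D\hat L^T=K+E_0,\qquad(\hat L+E_1)\hat y=r,\qquad\hat D(\hat L^T+E_2)\hat d=\hat y,$$

with $|E_0|\le\eta|\hat L||\hat D||\hat L^T|$, $|E_1|\le\eta|\hat L|$, and $|E_2|\le\eta|\hat L^T|$. Set $\Delta K=(\hat L+E_1)\hat D(\hat L^T+E_2)-K$. Expanding the product gives (4.1), because $3\eta+\eta^2\le4N\mathbf u$ when $N\mathbf u\le1/8$. ∎

## 5. The accuracy of the computed solution.

Theorem 3.1 concerns the exact factors, and Lemma 4.1 the computed ones. They are linked by the same hypothesis as in [GSS96].

ASSUMPTION 5.1. *The constant $\gamma$ is such that*

$$\big\|\,|\hat L||\hat D||\hat L^T|\,\big\|_F\le\gamma\,\big\|\,|L||D||L^T|\,\big\|_F.$$

THEOREM 5.1 (cf. [GSS96, Theorem 5.1]). *Let $K$ be sqd of order $N$, with $N\mathbf u\le1/8$, and let $Kd=r\ne0$. Let $\hat d$ be computed from* (1.2) *with any permutation $P$, and suppose that Assumption* 5.1 *holds. Put $\alpha\equiv4N^2\mathbf u\gamma\phi(K)$. Then*

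$$(K+\Delta K)\hat d=r\quad\text{with}\quad\|\Delta K\|\le4N^2\mathbf u\gamma\,(1+\omega(K))\,\|K\|, \tag{5.1}$$

*and*

$$\|d-\hat d\|\le\alpha\|\hat d\|. \tag{5.2}$$

*If $\alpha<1$, then $\|d-\hat d\|/\|d\|\le\alpha/(1-\alpha)$. In particular, if $\alpha\le1/2$, then*

$$\frac{\|d-\hat d\|}{\|d\|}\le\mathbf u\gamma Nc_K\,\phi(K),\qquad c_K=8N. \tag{5.3}$$

*Proof.* Lemma 4.1, Assumption 5.1, and (3.2) give

$$\|\Delta K\|\le\|\Delta K\|_F\le4N\mathbf u\cdot\gamma\cdot N\|W\|,$$

and (2.1) turns this into (5.1). Since $d-\hat d=K^{-1}\Delta K\hat d$, we have (5.2). The remaining statements follow on substituting $\|\hat d\|\le\|d\|+\|d-\hat d\|$. ∎

**5.1. The restriction on $\alpha$.** In [GSS96], the bound (5.3) is printed with an unspecified $c_K$ linear in $N$ and no smallness condition. Such a condition is implicit there, since the derivation omits terms of order $\mathbf u^2$ and uses a perturbation bound of the form $\alpha/(1-\alpha)$.

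In the standard model, some restriction is unavoidable. Take

$$H=\begin{pmatrix}1&1\\1&1+2\mathbf u\end{pmatrix},\qquad A=0,\qquad G=1,\qquad r=(0,1,0)^T.$$

The model allows the two roundings in $L_{21}D_{11}L_{21}$ to produce any pivot $\hat D_{22}=\tau\in(0,2\mathbf u]$, with all other operations exact. Assumption 5.1 then holds with $\gamma=1$, and $\phi(K)$ does not depend on $\tau$. Yet $\hat d=(2\mathbf u/\tau)d$ is unbounded as $\tau\to0$. The bounds (5.1) and (5.2) need no restriction on $\alpha$.

**5.2. A cheaper estimate.** Let $T=\operatorname{diag}(H,G)$. From (1.4) and $\|T\|\le\|K\|$,

$$\omega(K)\le\frac{\|A\|^2\|T^{-1}\|}{\|K\|}\le\Big(\frac{\|A\|}{\|T\|}\Big)^2\kappa_2(T)\equiv\theta. \tag{5.4}$$

Theorem 5.1 therefore remains true with $\omega(K)$ replaced throughout by $\theta$, which is the indicator of [GSS96, (3.5)]. In [GSS96, (4.2)], $\kappa_2(T)$ is replaced by $\max\{\kappa_2(G),\kappa_2(H)\}$. That expression does not give an upper bound on $\omega(K)$, as the case $H=A=1$, $G=\epsilon\to0$ shows.

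The regularized barrier systems treated in [GSS96, §6] have $H=H_0+\rho^2I$ and $G=\sigma^2I$, with $H_0$ positive semidefinite and $\rho,\sigma>0$. If $\|A\|\le1$, the first inequality in (5.4) and $\|A\|\le\|K\|$ give $\omega(K)\le\max\{\rho^{-2},\sigma^{-2}\}$. This is the estimate behind their application to linear programming.

## 6. Conclusions.

Quasidefiniteness enters the stability theorem through one fact: for a suitable diagonal sign matrix $J$, the quadratic form of $JK^{-1}$ is that of the positive-definite matrix $W^{-1}$. Evaluating this form at a column of $L$ gives the reciprocal of the magnitude of the corresponding pivot. That bounds the exact factors in every ordering, and under Assumption 5.1 the rest is the ordinary error analysis of elimination.
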